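# A sharp uniform law of large numbers for Taylor remainders with an integrable derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integral remainder in the first-order Taylor expansion of a statistic whose derivative is $n^{-1}\sum_i h(X_i-t)$, and its analogue with $p_n=o(n)$ regression or scale parameters. The $X_i$ are i.i.d. with a bounded density, and $h$ is Lebesgue integrable but may blow up. For every regression design in general position, the largest upward deviation of the remainder from its mean is
$$\int_{n/p_n}^{n}\mathbb P(Mh(X_1)>\lambda)\,d\lambda+o_{\mathbb P}(1),$$
where $M$ is a signed Hardy–Littlewood maximal operator. The upper bound holds for all designs. It follows that, with a bounded number of parameters, the remainder converges in probability for every consistent estimator. Without further assumptions, this conclusion extends to no unbounded sequence $p_n$. It does not extend to $L^1$ or almost sure convergence either: both can fail for the median of a Laplace sample.

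*Keywords:* uniform law of large numbers, Taylor expansion, maximal function, increasing dimension

*2020 MSC:* 60F05, 60F15, 60F25, 42B25

## 1. Introduction

Take i.i.d. observations $X_1,X_2,\ldots$ and an estimator $\theta_n^\star$ that converges in probability to $\theta\in\mathbb R$. If a statistic $T_n(t)$ is absolutely continuous in $t$, with derivative $n^{-1}\sum_i h(X_i-t)$, then the effect of estimating $\theta$ is
$$T_n(\theta_n^\star)-T_n(\theta)=(\theta_n^\star-\theta)\int_0^1\frac1n\sum_{i=1}^n h\big(X_i-\theta-v(\theta_n^\star-\theta)\big)\,dv. \tag{1.1}$$
We call the integral the *remainder*. One would like to replace it by $\mathbb E[h(X_1-\theta)]$.

Classical uniform laws justify this step when the translates of $h$ have an integrable envelope and are sufficiently regular; see Ferguson (1996, Theorem 16) and van der Vaart and Wellner (1996, Section 2.4). The recent strong laws for difference quotients of Tian and Royset (2026) similarly require an integrable Lipschitz constant. These conditions exclude even a logarithmic singularity.

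Lafaye de Micheaux and Ouimet (2018) treated functions that blow up at $0$. They proved that the integrand in (1.1) converges in $L^1$, uniformly in $v$. Besides consistency, they assume that the residuals are identically distributed and have uniformly bounded densities near $0$. They also impose tail and absolute continuity conditions on the law of the estimator given $X_1$. Their theorem has one parameter, while the testing problem that motivated it has two.

For a fixed $v>0$, some restriction on the estimator is unavoidable, since the translation can be placed so close to an observation that one summand dominates. We ask what is needed for the remainder itself. Take $\theta=0$ and put
$$A_th(x)\circeq\int_0^1h(x-vt)\,dv,\qquad Mh(x)\circeq\sup_{t\ne0}A_th(x). \tag{1.2}$$
There is no absolute value in this definition. Integrating in $v$ makes the envelope finite almost everywhere. However, for $h\ge0$, local integrability of $Mh$ requires local integrability of $h\log^+h$ (Stein, 1969).

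Suppose that $X_1$ has a bounded density and that $h$ is Lebesgue integrable. Translate the $i$-th observation by $z_i^\top\beta$, where $\beta\in\mathbb R^{p_n}$ and $p_n=o(n)$. Our main result (Theorem 2.5) states that, if any $p_n$ of the vectors $z_1,\ldots,z_n$ are linearly independent, then
$$\sup_{\beta\in\mathbb R^{p_n}}\frac1n\sum_{i=1}^n\Big(A_{z_i^\top\beta}h(X_i)-\mathbb E\big[A_{z_i^\top\beta}h(X_i)\big]\Big)=\int_{n/p_n}^n\mathbb P(Mh(X_1)>\lambda)\,d\lambda+o_{\mathbb P}(1). \tag{1.3}$$
Thus the error depends on the design only through its dimension. The upper bound holds for every design, and it allows scale parameters. Under the same assumptions on $X_1$, $h$ and $p_n$, we obtain the following conclusions for estimators.

* If $p_n$ is bounded, the remainder converges in probability for **every** consistent estimator. Corollary 2.7 also gives a local version whose assumptions follow from those of Lafaye de Micheaux and Ouimet (2018) whenever $|h|$ blows up at $0$.
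* Let $h\ge0$ have compact support, and let the density be bounded below near that support. Convergence in probability holds for all models with $p_n$ parameters and all consistent estimators if and only if $\int h\log^+\big(p_n(h\wedge n)/n\big)\to0$. For each unbounded sequence $p_n$, this fails for some integrable $h$.
* For the same class of functions and one location parameter, $L^1$ convergence for all consistent estimators is equivalent to $\int h\log^+h<\infty$. So is almost sure convergence for all strongly consistent estimators. Section 3 shows that both can fail for the sample median.

For classes of Vapnik–Červonenkis type, upper bounds like the one in (1.3) can be approached by truncation and known moment bounds (Giné and Koltchinskii, 2006). An arbitrary integrable $h$ provides no such structure, because $t\mapsto A_th(x)$ can cross a level any number of times. Our main step is to replace its level sets by unions of intervals whose *expected* number is small.

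Several ingredients come from earlier work. Comparing averages with martingales to count their oscillations is the method of Bourgain (1989) and Jones et al. (1998). The use of two shifted dyadic grids is standard; see Mei (2003). Integration of combinatorial bounds over level sets appears in Baraud (2016). The role of an integrable envelope in uniform strong laws is classical (Giné and Zinn, 1984; Talagrand, 1987), and Proposition 2.9 combines that argument with Stein's theorem.

## 2. A sharp uniform law of large numbers

Assumptions are tagged X, H or E according to whether they concern the observations, the function or the estimation model. Their numbering is independent of that in Lafaye de Micheaux and Ouimet (2018). The true parameter is $0$, and $C$ denotes an absolute constant that may change from line to line.

**(X.1)** The variables $X_1,X_2,\ldots$ are i.i.d. with a density $f\le\kappa<\infty$.

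**(H.1)** The function $h:\mathbb R\to\mathbb R$ is Borel, and $\|h\|_1\circeq\int|h(x)|\,dx<\infty$.

**(E.1)** The set $\mathcal V_n$ is a non-random linear subspace of $\mathbb R^n\times\mathbb R^n$ of dimension at most $p_n$, where $1\le p_n\le n$.

For $r=(a,b)\in\mathcal V_n$, define
$$r_i\circeq a_i+b_iX_i,\qquad \|r\|\circeq\max_i\,(|a_i|\vee|b_i|),\qquad I_n^h(r)\circeq\frac1n\sum_{i=1}^nA_{r_i}h(X_i).$$
The vector $a$ describes a change of location and $b$ a change of scale. We omit the superscript $h$ when possible. In the location model, where $a_i=t$ and $b_i=0$ for all $i$, we write $I_n(t)$. The remainder in (1.1) is then $I_n(\theta_n^\star)$. Finally, let
$$\mathcal E_n\circeq\{(a,b)\in\mathcal V_n:\max_i|b_i|\le1/16\},\qquad B_n(h)\circeq\int_{n/p_n}^n\mathbb P(Mh(X_1)>\lambda)\,d\lambda .$$

We record some basic facts. Let $g\ge0$ be integrable, and let $M^\pm g$ be the supremum in (1.2) restricted to $\pm t>0$. The rising sun lemma of Riesz (1932) gives
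$$\lambda\,\mathrm{Leb}(M^\pm g>\lambda)=\int_{\{M^\pm g>\lambda\}}g,\qquad\lambda>0.$$
Since $M^\pm g\ge g$ almost everywhere and $Mg\le\lambda/2+M(g\mathbf 1_{\{g>\lambda/2\}})$, we obtain
$$\int_{\{g>\lambda\}}g\ \le\ \lambda\,\mathrm{Leb}(Mg>\lambda)\ \le\ 4\int_{\{g>\lambda/2\}}g. \tag{2.1}$$
Under (X.1) and (H.1), it follows that
$$\tau(\lambda)\circeq\lambda\,\mathbb P(M|h|(X_1)>\lambda)\le4\kappa\|h\|_1,\qquad\lim_{\lambda\to\infty}\tau(\lambda)=0. \tag{2.2}$$
Also, $|A_th|\le\|h\|_1/|t|$ for $t\neq0$, so that $0\le Mh\le M|h|$.

For real $a,b$ with $|b|\le1/2$ and for $v\in[0,1]$, the variable $X_1-v(a+bX_1)$ has a density bounded by $2\kappa$. Hence
$$\mathbb E\big[A_{a+bX_1}g(X_1)\big]\le2\kappa\|g\|_1. \tag{2.3}$$
By (2.3) and approximation with continuous functions of compact support, $\mathbb E[A_{a+bX_1}h(X_1)]$ is continuous in $(a,b)$ on this range. By Lebesgue's differentiation theorem, $t\mapsto A_th(X_i)$ is almost surely continuous on $\mathbb R$. Suprema of these quantities can therefore be taken over countable dense sets, and are measurable.

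Our first result is not uniform. It separates the observations at which $Mh$ is large from the others.

**Proposition 2.1.** *Assume (X.1), (H.1) and $p_n=o(n)$. Put*
$$L\circeq n/p_n,\qquad S\circeq\{i\le n:Mh(X_i)>L\},\qquad W_i\circeq\big((Mh(X_i)\wedge n)-L\big)^+,$$
*and $m(t)\circeq\mathbb E[A_th(X_1)]$. Then*
$$\frac1n\sum_{i=1}^n(Mh(X_i)-L)^+=\frac1n\sum_{i=1}^nW_i+o_{\mathbb P}(1)=B_n(h)+o_{\mathbb P}(1). \tag{2.4}$$
*Moreover, if $a^\star\in\mathbb R^n$ is a Borel function of $S$ and $(X_i)_{i\in S}$, then*
$$\mathbb E\,\bigg|\frac1n\sum_{i\notin S}A_{a_i^\star}h(X_i)-\frac1n\sum_{i=1}^nm(a_i^\star)\bigg|\longrightarrow0. \tag{2.5}$$

*Proof.* The two averages in (2.4) coincide outside an event of probability at most $\tau(n)$. We have $\mathbb E[W_1]=B_n(h)$ and, by (2.2),
$$\mathrm{Var}\Big(\frac1n\sum_{i=1}^nW_i\Big)\le\frac1n\,\mathbb E\big[(Mh(X_1)\wedge n)^2\big]\le\frac2n\int_0^n\tau(\lambda)\,d\lambda\longrightarrow0.$$
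This proves (2.4).

Let $q\circeq\mathbb P(Mh(X_1)>L)$. Since $q\to0$, we may assume $q\le1/2$. Given $S$ and $(X_i)_{i\in S}$, the other observations are i.i.d. with density $\tilde f=f\mathbf 1_{\{Mh\le L\}}/(1-q)$. This density satisfies $\tilde f\le2\kappa$ and $\|\tilde f-f\|_1=2q$.

Keep $S$ and $a^\star$ fixed. The expression inside the absolute value in (2.5) is then linear in $h$, and we split $h$ at a level $K$. The part $h\mathbf 1_{\{|h|\le K\}}$ contributes at most $K(n^{-1/2}+2q+q)$. The three terms come from the conditional variance, the change of density and the indices in $S$. The other part contributes at most $3\kappa\int_{\{|h|>K\}}|h|$. Let $n\to\infty$ and then $K\to\infty$. ∎

Uniformity will come from two lemmas. In the first, the number of intervals need not be bounded.

**Lemma 2.2.** *Assume (X.1) and (E.1). Let $G\subset\mathbb R^2$ be a Borel set whose section $\{t:(x,t)\in G\}$ is a union of at most $U(x)$ intervals, where $U$ is Borel with values in $\{0,1,\ldots,\infty\}$. Then, for every countable $\mathcal E\subset\mathcal V_n$,*
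$$\mathbb E\sup_{r\in\mathcal E}\bigg|\frac1n\sum_{i=1}^n\big(\mathbf 1_G(X_i,r_i)-\mathbb E[\mathbf 1_G(X_i,r_i)]\big)\bigg|\le6\Big(\frac{p_n}n\Big)^{1/4}\big(\mathbb E[U(X_1)]\big)^{3/4}.$$

*Proof.* Write $p=p_n$ and assume $\mathbb E[U(X_1)]<\infty$. By symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.6), the left-hand side is at most
$$\frac2n\,\mathbb E\sup_{r\in\mathcal E}\Big|\sum_{i=1}^n\varepsilon_i\mathbf 1_G(X_i,r_i)\Big|,$$
where the $\varepsilon_i$ are independent random signs.

Fix the observations and put $T\circeq2\sum_iU(X_i)$. If $T=0$, the sum vanishes. Otherwise, the vector $\xi(r)\circeq(\mathbf 1_G(X_i,r_i))_{i\le n}$ has at most $T/2$ non-zero entries. It is determined by the truth values of at most $T$ conditions of the form $\ell(r)>c$ or $\ell(r)\ge c$, with $\ell$ linear on $\mathcal V_n$.

No $p+1$ of these conditions can take all possible truth values. Indeed, their linear forms satisfy a non-trivial relation $\sum_k\alpha_k\ell_k=0$. If $r$ satisfied exactly the conditions with $\alpha_k>0$, and $r'$ exactly the others, we would get $\sum_k\alpha_k(\ell_k(r)-\ell_k(r'))>0$.

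By the lemma of Sauer (1972), the number $\Pi$ of distinct vectors $\xi(r)$ is therefore at most $\sum_{k\le p}\binom Tk$. This is at most $2^T$ when $T\le p$, and at most $(eT/p)^p$ otherwise. In both cases, $\log(2\Pi)\le3\sqrt{pT}$.

For $\Pi$ vectors of Euclidean norm at most $R$, the usual sub-Gaussian bound reads $\mathbb E_\varepsilon\max_\xi|\sum_i\varepsilon_i\xi_i|\le R\sqrt{2\log(2\Pi)}$. Here it gives $\sqrt3\,p^{1/4}T^{3/4}$. Apply Jensen's inequality with $\mathbb E[T]=2n\,\mathbb E[U(X_1)]$, and note that $2\sqrt3\cdot2^{3/4}<6$. ∎

The second lemma is the main estimate. It involves $g$ only through its $L^1$ norm.

**Lemma 2.3.** *Assume (X.1) and (E.1). Let $g\ge0$ be Borel and integrable, and put $\eta\circeq\kappa\|g\|_1$. For every $L>0$,*
$$\mathbb E\sup_{r\in\mathcal E_n}\frac1n\sum_{i=1}^n\big(A_{r_i}g(X_i)\wedge L\big)\le C\eta+C\eta^{3/4}\Big(\frac{p_nL}n\Big)^{1/4}.$$

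*Proof.* For $e\in\{0,1\}$ and $k\in\mathbb Z$, partition $\mathbb R$ into the cells
$$2^{-k}\big([j,j+1)+(-1)^ke/3\big),\qquad j\in\mathbb Z.$$
For fixed $e$, these partitions are nested. Let $g_k^e(x)$ be the average of $g$ over the cell containing $x$.

For $t\ne0$, define $k=k(t)$ by $2^{-k}/8<|t|\le2^{-k}/4$. The endpoints of the two partitions of level $k$ are at least $2^{-k}/3$ apart. The segment joining $x$ to $x-t$ therefore lies in a cell of at least one of them. Conversely, each of the two cells containing $x$ lies within distance $8|t|$ of $x$ and has length at least $4|t|$. Hence
$$A_tg(x)\le8\max_{e}g^e_{k(t)}(x),\qquad g^e_{k(t)}(x)\le2\big(A_{8t}g(x)+A_{-8t}g(x)\big). \tag{2.6}$$

Fix $e$ and $s>0$. A *run* at $x$ is a maximal set of consecutive integers $k$ for which $g_k^e(x)>s/2$. Call it *high* if $g_k^e(x)>s$ for at least one of its elements. Let $U_s^e(x)$ be the number of high runs.

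Choose $k_0$ with $2^{k_0}\|g\|_1\le s/2$, so that $g_k^e\le s/2$ for all $k\le k_0$. On each cell of level $k_0$, the sequence $(g_k^e)_{k\ge k_0}$ is a non-negative martingale for normalized Lebesgue measure. Each high run produces an upcrossing of $[s/2,s]$. By Doob's upcrossing inequality, the expected number of such upcrossings is at most $2/s$ times the mean of the martingale. Summing over the cells gives
$$\int U_s^e(x)\,dx\le\frac{2\|g\|_1}s,\qquad\text{so}\qquad\mathbb E[U_s^e(X_1)]\le\frac{2\eta}s. \tag{2.7}$$

Let $G_s^e$ be the set of pairs $(x,t)$ such that $t\ne0$ and $k(t)$ belongs to a high run at $x$. Its indicator is jointly Borel in $(s,x,t)$, and its section at $x$ is a union of $2U_s^e(x)$ intervals. For $t\ne0$,
$$\mathbf 1_{\{g^e_{k(t)}(x)>s\}}\le\mathbf 1_{G_s^e}(x,t)\le\mathbf 1_{\{g^e_{k(t)}(x)>s/2\}}.$$
The first inequality and (2.6) give, for all $t$,
$$A_tg(x)\wedge L\le g(x)+8\sum_{e=0}^1\int_0^L\mathbf 1_{G_s^e}(x,t)\,ds, \tag{2.8}$$
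where the term $g(x)$ covers the case $t=0$. The second inequality, (2.6) and (2.3) give, since $|8b_i|\le1/2$,
$$\int_0^L\mathbb E\big[\mathbf 1_{G_s^e}(X_i,r_i)\big]\,ds\le4\,\mathbb E\big[A_{8r_i}g(X_i)+A_{-8r_i}g(X_i)\big]\le16\eta.$$

Now center the indicators in (2.8), and apply Lemma 2.2 for each $s$ on a countable dense subset of $\mathcal E_n$. By (2.7), the expectation in the statement is at most
$$\eta+16\bigg(16\eta+6\Big(\frac{p_n}n\Big)^{1/4}\int_0^L\Big(\frac{4\eta}s\Big)^{3/4}ds\bigg).$$
Evaluating the integral gives the claim. ∎

A first consequence is a weak type inequality that holds for every sample size.

**Proposition 2.4.** *Under (X.1), (H.1) and (E.1),*
$$\mathbb P\Big(\sup_{r\in\mathcal E_n}|I_n(r)|>\lambda\Big)\le\frac{C\kappa\|h\|_1\log(2p_n)}\lambda,\qquad\lambda>0.$$
*The logarithmic dependence on $p_n$ cannot be improved.*

For $n=1$, this is the Hardy–Littlewood inequality. In the location model, letting $h$ approach a point mass recovers, up to a constant, the bound of Daniels (1945) on the ratio of the uniform empirical distribution function to its mean. The logarithm is the loss incurred when $p_n$ functions of weak type are added (Stein and Weiss, 1969), although here there are $n$ summands.

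*Proof.* We may assume $h\ge0$ and $\kappa\|h\|_1=1$. We may also assume $\lambda\ge300\log(2p_n)$, which implies $4\log(\lambda p_n)\le\lambda/4$. With $L=n/p_n$, use the bound
$$A_{r_i}h(X_i)\le\big(A_{r_i}h(X_i)\wedge L\big)+(Mh(X_i)-L)^+.$$
By Lemma 2.3, the supremum of the average of the first terms exceeds $\lambda/2$ with probability at most $C/\lambda$. By (2.2), outside an event of probability $4/\lambda$ we can replace every $Mh(X_i)$ by $Mh(X_i)\wedge\lambda n$. The average of the second terms then has mean at most $4\log(\lambda p_n)$ and variance at most $8\lambda$. Chebyshev's inequality completes the bound.

For sharpness, take $n=p_n=p$, uniform observations on $[0,1]$, $h=p\mathbf 1_{[-1/p,0]}$ and $\mathcal V_n=\mathbb R^n\times\{0\}$. At $a_i=X_i+1/p$, we get $I_n=p^{-1}\sum_i(X_i+1/p)^{-1}$. This variable has mean $\log(1+p)$ and variance at most $1$. ∎

The lower bounds in the main theorem concern two kinds of models.

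**(E.2)** (General position.) $\mathcal V_n=\{(Z_n\beta,0):\beta\in\mathbb R^{p_n}\}$, where any $p_n$ rows of the $n\times p_n$ matrix $Z_n$ are linearly independent.

**(E.3)** (One-way layout.) The indices are partitioned into $p_n$ groups of size at most $2n/p_n$, and $\mathcal V_n$ consists of the pairs $(a,0)$ with $a$ constant on each group.

For instance, polynomial regression at distinct points satisfies (E.2).

**Theorem 2.5.** *Assume (X.1), (H.1), (E.1) and $p_n=o(n)$.*

*(i) We have*
$$\sup_{r\in\mathcal E_n}\big(I_n(r)-\mathbb E[I_n(r)]\big)\le B_n(h)+o_{\mathbb P}(1).$$

*(ii) Under (E.2), equality holds in (i). Consequently,*
$$\sup_{r\in\mathcal E_n}\big|I_n(r)-\mathbb E[I_n(r)]\big|=\max\{B_n(h),B_n(-h)\}+o_{\mathbb P}(1).$$

*(iii) Under (E.3), there is an estimator $r_n^\star=r_n^\star(X_1,\ldots,X_n)\in\mathcal V_n$ such that $\|r_n^\star\|\le2\|h\|_1p_n/n$ for large $n$, and*
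$$I_n(r_n^\star)-\mathbb E[h(X_1)]\ge(1-o(1))B_n(h)-o_{\mathbb P}(1).$$

*Proof.* We use the notation of Proposition 2.1.

(i) First let $\phi$ be the indicator of a compact interval. For each $x$, the function $t\mapsto A_t\phi(x)$ is unimodal with values in $[0,1]$. Its superlevel sets are thus intervals. Writing $A_t\phi=\int_0^1\mathbf 1_{\{A_t\phi>s\}}\,ds$ and applying Lemma 2.2 with $U=1$, we get
$$\mathbb E\sup_{r\in\mathcal E_n}\big|I_n^\phi(r)-\mathbb E[I_n^\phi(r)]\big|\longrightarrow0. \tag{2.9}$$
By linearity, (2.9) holds for all finite linear combinations $\phi$ of such indicators.

Fix such a $\phi$, and put $g\circeq|h-\phi|$ and $\eta\circeq\kappa\|g\|_1$. Let $[u]_L\circeq(-L)\vee(u\wedge L)$. As soon as $L\ge\sup|\phi|$, we have
$$\big|[A_th]_L-A_t\phi\big|\le A_tg\wedge2L.$$
Since $p_nL/n=1$, Lemma 2.3, (2.3) and (2.9) yield
$$\limsup_{n\to\infty}\ \mathbb E\sup_{r\in\mathcal E_n}\bigg|\frac1n\sum_{i=1}^n[A_{r_i}h(X_i)]_L-\mathbb E[I_n^h(r)]\bigg|\le C(\eta+\eta^{3/4}).$$
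We can make $\eta$ arbitrarily small, so the left-hand side is $0$. Almost surely, for all $t$,
$$A_th(X_i)\le[A_th(X_i)]_L+(Mh(X_i)-L)^+.$$
Part (i) now follows from (2.4).

(ii) Fix an enumeration of the non-zero rationals. When $Mh(x)<\infty$, let $t(x)$ be the first one for which $A_{t(x)}h(x)>Mh(x)-1$. On the remaining null set, let $t(x)=0$. Since $L\ge1$, almost surely
$$A_{t(X_i)}h(X_i)\ge W_i,\qquad i\in S. \tag{2.10}$$
We have $\mathbb E|S|\le p_n\tau(L)$, so $\mathbb P(|S|>p_n)\to0$.

When $|S|\le p_n$, the equations $(Z_n\beta)_i=t(X_i)$, $i\in S$, have a solution by (E.2). Let $\beta^\star$ be the solution of least norm, and let $\beta^\star=0$ when $|S|>p_n$. The vector $a^\star\circeq Z_n\beta^\star$ depends only on $S$ and $(X_i)_{i\in S}$. As $W_i=0$ for $i\notin S$, (2.5), (2.10) and (2.4) give
$$I_n\big((a^\star,0)\big)-\frac1n\sum_{i=1}^nm(a_i^\star)\ge\frac1n\sum_{i=1}^nW_i-o_{\mathbb P}(1)=B_n(h)-o_{\mathbb P}(1).$$
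This proves equality in (i). The two-sided formula follows by applying it to $h$ and to $-h$.

(iii) Let $S'$ be the set of $i\in S$ whose group contains no other element of $S$. Give $a^\star$ the value $t(X_i)$ on the group of each $i\in S'$, and the value $0$ on all other groups. Put $r_n^\star\circeq(a^\star,0)$.

If $i\in S$ and $t(X_i)\ne0$, then $L-1<\|h\|_1/|t(X_i)|$. This gives the bound on $\|r_n^\star\|$ once $L\ge2$. By continuity of $m$,
$$\frac1n\sum_{i=1}^nm(a_i^\star)\longrightarrow\mathbb E[h(X_1)]. \tag{2.11}$$

For $i\in S\setminus S'$, the summand in $I_n(r_n^\star)$ is $h(X_i)$. The total contribution of these indices tends to $0$ in $L^1$, because $\mathbb E[|h(X_1)|\mathbf 1_{\{Mh(X_1)>L\}}]\to0$. By (2.4), (2.5), (2.10) and (2.11), we therefore have
$$I_n(r_n^\star)-\mathbb E[h(X_1)]\ge B_n(h)-R_n-o_{\mathbb P}(1),\qquad R_n\circeq\frac1n\sum_{i\in S\setminus S'}W_i.$$
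The event that another member of the group of $i$ belongs to $S$ is independent of $W_i$, and has probability at most $2\tau(L)$. Hence $\mathbb E[R_n]\le2\tau(L)B_n(h)$. By Markov's inequality, $R_n\le\sqrt{\tau(L)}\,B_n(h)$ with probability tending to $1$. ∎

The size of $B_n(h)$ can be read off from $h$. For $g\ge0$, define
$$\Lambda_n(g)\circeq\int g(x)\log^+\Big(\frac{p_n\,(g(x)\wedge n)}n\Big)\,dx.$$
For the lower bounds, we use the following condition.

**(H.2)** The function $h$ is non-negative and vanishes outside a compact set. On a neighborhood of that set, $f\ge c>0$.

**Corollary 2.6.** *Assume (X.1), (H.1) and $p_n=o(n)$.*

*(i) We have $B_n(\pm h)\le B_n(|h|)\le4\kappa\Lambda_n(|h|)+o(1)$. Moreover, $\Lambda_n(|h|)\to0$ if $p_n$ is bounded or if $\int|h|\log^+|h|<\infty$.*

*(ii) Under (H.2), $B_n(h)\ge c\,\Lambda_n(h)$ for large $n$.*

*(iii) Suppose that $p_n$ is unbounded and that $f$ is bounded below by a positive constant near $0$. Then some $h$ that satisfies (H.1) and (H.2), and blows up only at $0$, has $\limsup_nB_n(h)=\infty$.*

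*Proof.* By Fubini's theorem, with $L=n/p_n$,
$$\Lambda_n(g)=\int_L^n\frac1\lambda\int_{\{g>\lambda\}}g(x)\,dx\,d\lambda.$$
For $g=|h|$, the upper bound in (2.1) gives $B_n(g)\le4\kappa\Lambda_n(g)+4\kappa(\log2)\int_{\{g>L/2\}}g$. Furthermore, $\Lambda_n(g)\le\int_{\{g>L\}}g\,\min(\log p_n,\log^+g)$. This proves (i).

The set $\{Mh>\lambda\}$ lies within distance $\|h\|_1/\lambda$ of the support of $h$. Thus (ii) follows from the lower bound in (2.1).

For (iii), choose $n_1<n_2<\cdots$ with $n_1$ large and $\log p_{n_j}\ge4^j$. Put
$$h\circeq\sum_{j\ge1}n_j\mathbf 1_{(0,\,2^{-j}/n_j]}.$$
Then $\|h\|_1=1$ and $\Lambda_{n_j}(h)\ge2^{-j}\log p_{n_j}\ge2^j$. Apply (ii). ∎

We return to estimators. Here the density and the integrability of $h$ matter only near the singularities.

**Corollary 2.7.** *Let $X_1,X_2,\ldots$ be i.i.d. Assume (E.1), $p_n=o(n)$ and the following conditions.*

**(X.2)** *The law of $X_1$ has a bounded density on a bounded open interval $J$.*

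**(H.3)** *We have $h=h_0+h_1$, with both functions Borel. The function $h_0$ is Lebesgue integrable and vanishes outside a compact subset of $J$. The function $h_1$ is continuous at $X_1$ almost surely and, for some $\gamma>0$,*
$$\mathbb E\sup_{|a|,|b|<\gamma}|h_1(X_1-a-bX_1)|<\infty.$$
*Only $b=0$ is required in this supremum if $b=0$ throughout every $\mathcal V_n$.*

**(E.4)** *The estimator $r_n^\star\in\mathcal V_n$ is consistent: $\|r_n^\star\|\to0$ in probability.*

*If $\Lambda_n(|h_0|)\to0$, and in particular if $p_n$ is bounded, then*
$$\frac1n\sum_{i=1}^n\int_0^1\big|h(X_i-vr^\star_{n,i})-h(X_i)\big|\,dv\xrightarrow{\ \mathbb P\ }0,\qquad\text{and so}\qquad I_n(r_n^\star)\xrightarrow{\ \mathbb P\ }\mathbb E[h(X_1)]. \tag{2.12}$$
*Conversely, under (X.1), (H.1), (H.2) and (E.3), if $\Lambda_n(h)\not\to0$, then both conclusions fail for some consistent estimator.*

*Proof.* Write $D_n^h(r)$ for the first average in (2.12), evaluated at $r$. It is subadditive in $h$. For $\delta<\gamma$, let
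$$\omega_\delta(x)\circeq\sup_{|a|,|b|<\delta}|h_1(x-a-bx)-h_1(x)|,$$
with the same convention on $b$ as in (H.3). If $\|r\|<\delta$, then $D_n^{h_1}(r)\le n^{-1}\sum_i\omega_\delta(X_i)$. By dominated convergence, $\mathbb E[\omega_\delta(X_1)]\to0$ as $\delta\to0$. Hence $D_n^{h_1}(r_n^\star)\to0$ in probability.

When $\|r\|$ is small, observations outside $J$ contribute nothing to $D_n^{h_0}(r)$. Replace each of them by an independent uniform variable on a unit interval disjoint from $J$, leaving $r_n^\star$ unchanged. The modified sample satisfies (X.1).

Take a continuous $\phi$ with compact support, and put $g\circeq|h_0-\phi|$. The preceding argument shows that $D_n^\phi(r_n^\star)\to0$ in probability. With probability tending to $1$, Theorem 2.5(i) and (2.3) give
$$D_n^{h_0}(r_n^\star)\le D_n^\phi(r_n^\star)+2\sup_{r\in\mathcal E_n}I_n^g(r)\le4\kappa\|g\|_1+2B_n(g)+o_{\mathbb P}(1).$$
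Since $Mg\le M|h_0|+\sup|\phi|$, we have $B_n(g)\le B_n(|h_0|)+o(1)$. This tends to $0$ by Corollary 2.6(i). As $\|g\|_1$ can be made arbitrarily small, the first conclusion follows. The ordinary law of large numbers then gives the second.

The converse combines Theorem 2.5(iii) with Corollary 2.6(ii). ∎

**Remark 2.8.** Suppose that $|h|$ blows up at $0$ and that the main theorem of Lafaye de Micheaux and Ouimet (2018) applies. Their bounded density condition, taken at $v=0$, gives (X.2) with $J=(-\alpha_0,\alpha_0)$. Their conditions on $h$ give our (H.3), with $h(0)=0$ and $h_0=h\mathbf 1_{[-\alpha_0/2,\alpha_0/2]}$. Thus, for convergence in probability of the remainder, consistency is the only condition on the estimator that has to be kept.

Corollary 2.7 also covers standardized residuals. Let $Y_i=\mu+\sigma X_i$, let $(\mu_n^\star,\sigma_n^\star)$ be consistent, and let $(\mu_v,\sigma_v)$ interpolate linearly between $(\mu,\sigma)$ and $(\mu_n^\star,\sigma_n^\star)$. Then
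$$\frac{Y_i-\mu_v}{\sigma_v}=X_i-w\,\frac{(\mu_n^\star-\mu)+(\sigma_n^\star-\sigma)X_i}{\sigma_n^\star},\qquad w\circeq\frac{v\sigma_n^\star}{\sigma_v}.$$
The derivative $dw/dv=\sigma\sigma_n^\star/\sigma_v^2$ tends to $1$ in probability, uniformly in $v$. The first part of (2.12) therefore shows that $\int_0^1n^{-1}\sum_ih((Y_i-\mu_v)/\sigma_v)\,dv\to\mathbb E[h(X_1)]$ in probability.

Finally, we determine when the mode of convergence can be strengthened.

**Proposition 2.9.** *Assume (X.1) and (H.1), and put $N\circeq Mh\vee M(-h)$. In the location model, the following statements are equivalent.*

*(a) $\mathbb E[N(X_1)]<\infty$.*

*(b) $I_n(\theta_n^\star)\to\mathbb E[h(X_1)]$ in $L^1$ for every estimator with $\theta_n^\star\to0$ in probability.*

*(c) $I_n(\theta_n^\star)\to\mathbb E[h(X_1)]$ almost surely for every estimator with $\theta_n^\star\to0$ almost surely.*

*Under (H.2), they are also equivalent to $\int h\log^+h<\infty$.*

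*Proof.* Assume (a). Almost everywhere, $\sup_{|t|\le\delta}|A_th-h|$ is bounded by $2N$ and decreases to $0$ as $\delta\downarrow0$. The strong law and dominated convergence give (c), as well as convergence in probability in (b). The bound $|I_n|\le n^{-1}\sum_iN(X_i)$ provides uniform integrability, so (b) holds.

Suppose that (a) fails. Put $\delta_n\circeq\|h\|_1/n$ and $V_n\circeq\sup_{|t|\le\delta_n}|I_n(t)|$, which is almost surely finite. We have $|A_th|\le n$ for $|t|\ge\delta_n$, and $A_th(X_n)=nI_n(t)-(n-1)I_{n-1}(t)$. Therefore
$$\frac{N(X_n)}n\,\mathbf 1_{\{N(X_n)>n\}}\le V_n+V_{n-1}.$$
The left-hand side has infinite mean. By the second Borel–Cantelli lemma, it is almost surely unbounded in $n$. Let $\theta_n^\star$ be the first rational in $[-\delta_n,\delta_n]$ for which $|I_n(\theta_n^\star)|>V_n-1$. This estimator violates both (b) and (c).

The last assertion is the theorem of Stein (1969). It follows by integrating (2.1) against $d\lambda/\lambda$ over large $\lambda$. ∎

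## 3. Example

One function exhibits all of these limitations. We use the Laplace distribution and the sample median $\mu_n^\star$, as in the example of Lafaye de Micheaux and Ouimet (2018), but with a stronger singularity.

**Lemma 3.1.** *Let $X_1,X_2,\ldots$ be i.i.d. with density $f(x)=(4\sigma)^{-1}e^{-|x|/(2\sigma)}$, and let*
$$h(y)\circeq\frac{1}{|y|\log^2|y|}\quad\text{for }0<|y|\le e^{-2},\qquad h(y)\circeq0\quad\text{otherwise}.$$

*(i) We have $I_n(\mu_n^\star)\to\mathbb E[h(X_1)]$ in probability. However, $\mathbb E[I_n(\mu_n^\star)]=\infty$ for every odd $n$, and $\limsup_nI_n(\mu_n^\star)=\infty$ almost surely.*

*(ii) Let $p_n=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$. Under (E.2),*
$$\sup_{r\in\mathcal E_n}\big|I_n(r)-\mathbb E[I_n(r)]\big|\xrightarrow{\ \mathbb P\ }\frac1\sigma\log\frac1{1-\alpha}.$$
*Under (E.3), some consistent estimator satisfies*
$$I_n(r_n^\star)\xrightarrow{\ \mathbb P\ }\mathbb E[h(X_1)]+\frac1\sigma\log\frac1{1-\alpha}.$$

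*Proof.* The function $h$ is even, integrable and non-increasing on $(0,\infty)$. For $x>0$, put
$$u(x)\circeq A_xh(x)=\frac1x\int_0^xh(y)\,dy.$$
Then $u$ is non-increasing, and $u(x)=1/(x\log(1/x))$ for $x\le e^{-2}$. In particular, $u$ is not integrable at $0$.

(i) The median is consistent, so Corollary 2.7 gives convergence in probability. For odd $n$, the median is one of the observations. Keeping only the corresponding summand, we get
$$I_n(\mu_n^\star)\ge u(\mu_n^\star)/n\quad\text{on }\{\mu_n^\star>0\}. \tag{3.1}$$
Since $\mu_n^\star$ has a positive continuous density, the expectation is infinite.

For the almost sure statement, let $Q_n\circeq\sum_{i\le n}\mathrm{sign}(X_i)$, and let $Y_1,Y_2,\ldots$ be the successive positive observations. The $Y_l$ are i.i.d., are independent of the walk $(Q_n)$, and satisfy $\mathbb E[u(Y_1)]=\infty$. By the second Borel–Cantelli lemma, there is almost surely a sequence $l_j\uparrow\infty$, depending only on $(Y_l)$, such that $u(Y_{l_j})/l_j\to\infty$.

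Let $F_l$ be the event that $Q_n=1$ for some $n\in[2l,4l]$. By the central limit theorem,
$$\mathbb P(F_l)\ge\mathbb P(Q_{2l}\le0<Q_{4l})\longrightarrow1/8.$$
Conditionally on $(Y_l)$, infinitely many of the events $F_{l_j}$ therefore occur with probability at least $1/8$. By the Hewitt–Savage zero–one law, this probability is $1$.

If $Q_n=1$ with $n\in[2l,4l]$, then $n$ is odd and the median is the smallest of $(n+1)/2\ge l$ positive observations. Hence $0<\mu_n^\star\le Y_l$, and (3.1) gives $I_n(\mu_n^\star)\ge u(Y_l)/(4l)$. Taking $l=l_j$ proves the claim.

(ii) Let $x>0$. By monotonicity, $A_th(x)\le u(x)$ for $t\le x$. For $t>x$,
$$A_th(x)\le\frac1t\int_{-t}^th(y)\,dy=2u(t)\le2u(x).$$
On the other hand, for fixed $\varepsilon>0$ and $x\downarrow0$,
$$A_{(1+\varepsilon)x}h(x)=\frac{u(x)+\varepsilon u(\varepsilon x)}{1+\varepsilon}\sim\frac{2u(x)}{1+\varepsilon}.$$
Thus $Mh$ is bounded outside every neighborhood of $0$, and $Mh(x)\sim2/(|x|\log(1/|x|))$ as $x\to0$. It follows that
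$$\mathbb P(Mh(X_1)>\lambda)\sim\frac{4f(0)}{\lambda\log\lambda}=\frac1{\sigma\lambda\log\lambda},\qquad\lambda\to\infty,$$
and hence
$$B_n(h)=\frac{1+o(1)}\sigma\log\frac{\log n}{\log(n/p_n)}\longrightarrow\frac1\sigma\log\frac1{1-\alpha}.$$
Since $B_n(-h)=0$, the first limit follows from Theorem 2.5(ii). The second follows from parts (i) and (iii) of that theorem, together with (2.11). ∎

**Remark 3.2.** The function considered by Lafaye de Micheaux and Ouimet (2018) is $h(y)=\mathrm{sign}(y)\log|y|$. For Laplace observations, it satisfies (H.3) with $h_0=h\mathbf 1_{[-1,1]}$. By Remark 2.8, its remainder converges in probability for all consistent estimators of location and scale.

Even for this function, the integral over $v$ cannot be replaced by a supremum of $L^1$ norms. Let $n$ be odd and let $v\uparrow1$. The summand $h((1-v)\mu_n^\star)$ diverges almost surely, while all the others have finite limits. By Fatou's lemma,
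$$\sup_{0\le v<1}\mathbb E\,\Big|\frac1n\sum_{i=1}^nh(X_i-v\mu_n^\star)\Big|=\infty.$$
The conclusion of their Lemma 3.1 therefore fails along odd $n$. This does not contradict their general theorem: $X_1-\mu_n^\star$ has an atom at $0$, so its density condition is not met. Corollary 2.7 supplies the convergence of the remainder that their application requires.
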